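\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\MIop}{\mathcal{I}^{\mathrm{op}}}
\newcommand{\gE}{\gamma_{\mathrm{E}}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Block Rayleigh Channels with One-Sided Antenna Patterns Exceed Their Operator-Valued Model by at Most Order $1/N$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The operator-valued Kronecker model of Diaz and P\'erez-Abreu predicts the mutual information of a Rayleigh channel in which each antenna is replaced by $N$ antennas. We ask how far the true value can lie above this prediction. If one side of the link has no antenna pattern correlation, the excess is at most $2/(\sqrt3\,N)$ nats per antenna of that side. This holds for every number of original antennas, every channel correlation, every pattern on the other side and every power. Circulant channels have an excess greater than $\log(1+\frac1{2N})$ at high power, so the order $1/N$ is optimal. For $N=1$ we find the exact worst case: $1-\gE$ nats per antenna of the smaller array, where $\gE$ is Euler's constant. No bound uniform in the power holds in the opposite direction.
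\end{abstract}

\section{Introduction}

Since the work of Telatar \cite{Tel}, limit theorems for random matrices have served as substitutes for the mutual information of finite multiantenna systems. Operator-valued free probability extends this practice to channels whose correlation is not separable \cite{Far,SV}. In this direction, Diaz and P\'erez-Abreu \cite{DP} proposed an operator-valued Kronecker model, built from an arbitrarily correlated channel by replacing each antenna with $N$ antennas. In their numerical comparison, the actual $2\times2$ system carries more information than any of the models predicts.

This paper determines the order of the largest possible excess. Equivalently, it determines the margin that turns the prediction into a guaranteed upper bound. The published error estimates that we know of for such models deteriorate as the power grows (see Section \ref{Sec:Comparison}), so they do not answer this question.

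More precisely, start with $n_R$ receiving and $n_T$ transmitting antennas. Let $H_N=RX_NT$ be the $n_RN\times n_TN$ channel matrix, where the block Gaussian matrix $X_N$ carries the channel correlation and the deterministic matrices $R$ and $T$ carry the antenna patterns. The isotropic mutual information per receiving antenna is
\begin{equation}\label{Eq:IN}
I_N(P)=\frac{1}{n_RN}\,\E\log\det(\Id+PH_NH_N^*),
\end{equation}
where a factor $1/n_T$ has been absorbed in the power $P$. Write $I_\infty(P)$ for the value predicted by the model. Let $\delta_N$ be the supremum of $I_N(P)-I_\infty(P)$ over all $n_R$, $n_T$, channel correlations, patterns $T$ and powers $P$, with $R=\Id$. We prove that
\begin{equation}\label{Eq:Summary}
\log\Big(1+\frac1{2N}\Big)<\delta_N\le\frac{2}{\sqrt3\,N}\quad(N\ge1),
\qquad\qquad \delta_1=1-\gE=0.4227\ldots
\end{equation}
In particular, the whole system, with its $n_RN$ receiving antennas, exceeds the prediction by less than $1.16\,n_R$ nats. The two bounds in \eqref{Eq:Summary} differ by a factor smaller than $3$. We do not determine $\delta_N$ exactly for $N\ge2$. With arbitrary patterns on both sides we prove only the bound $1-\gE$.

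The upper bound is obtained in four steps:
\begin{enumerate}
\item Join the zero channel to the given one by a path along which the solution of the operator-valued fixed point equation is linear in time;
\item Express the derivative of the excess through $\Tr U+\Tr V$, where $U$ and $V$ are positive random matrices with $\E(UV)=\Id$;
\item Bound $\E\|UV-\Id\|_2^2$ by writing $UV-\Id$ as a Gaussian divergence;
\item Apply the arithmetic--geometric mean inequality and integrate.
\end{enumerate}
The argument never needs $U$ or $V$ to concentrate, only their product. For this reason it requires no stability estimate for the fixed point equation and no assumption on the correlation.

Section \ref{Sec:Model} describes the model, and Section \ref{Sec:Analysis} states the upper bounds. Section \ref{Sec:Circulant} gives the matching examples. Section \ref{Sec:Comparison} compares the results with earlier estimates. Appendix A collects notation and background, and Appendices B and C contain the proofs of Theorems \ref{Thm:Rows} and \ref{Thm:Euler}.

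\section{The Block Model and Its Operator-Valued Equivalent}\label{Sec:Model}

\subsection{The finite system}

The original channel is a centered, circularly symmetric Gaussian $n_R\times n_T$ matrix with arbitrary covariance. It can be written as a finite sum $H=\sum_kz_kC_k$, where the $C_k$ are deterministic and the $z_k$ are independent standard complex Gaussian variables. Put
\begin{equation*}
X_N=\sum_kC_k\otimes Z_k,\qquad H_N=RX_NT,
\end{equation*}
where the $Z_k$ are independent $N\times N$ matrices with i.i.d.\ complex Gaussian entries of variance $1/N$. The antenna patterns $R=\diag(R_1,\ldots,R_{n_R})$ and $T=\diag(T_1,\ldots,T_{n_T})$ have deterministic positive semidefinite $N\times N$ blocks. This is the Gaussian system that \cite[Section 2]{DP} arrives at after linearizing the phases.

\subsection{The operator-valued model}

Let $(\mathcal C,\varphi)$ be a tracial $C^*$-probability space containing free standard circular elements $c_k$. Let $(r_i,t_j)_{i,j}$ be a family which is free from the $c_k$ and has the joint distribution of $(R_i,T_j)_{i,j}$ under the normalized trace. The operator-valued Kronecker model is
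\begin{equation*}
\mathbf H=\diag(r_1,\ldots,r_{n_R})\Big(\sum_kC_k\otimes c_k\Big)\diag(t_1,\ldots,t_{n_T}).
\end{equation*}
If $F$ is the distribution of $\mathbf{HH}^*$, the prediction is
\begin{equation}\label{Eq:Iinf}
I_\infty(P)=\int\log(1+Px)\,F(\dif x).
\end{equation}
Thus the model is given the actual distribution of the patterns. In \cite{DP} the family $(r_i)$ is taken free from $(t_j)$. This yields the same $F$, because the $c_k$ may all be multiplied on the right by a free Haar unitary.

\subsection{General Gaussian channels}

It is convenient to attach an equivalent to every Gaussian matrix, as in \cite{SV}.

\begin{definition}
A \emph{Gaussian channel} is a random matrix $B=\sum_\nu z_\nu M_\nu$, with finitely many deterministic matrices $M_\nu$ and independent standard complex Gaussian variables $z_\nu$. With $\mathbf B=\sum_\nu M_\nu\otimes c_\nu$, set
\begin{gather*}
\MI(B)=\E\log\det(\Id+BB^*),\qquad
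\MIop(B)=(\Tr\otimes\varphi)\log(\Id+\mathbf{BB}^*),\\
D(B)=(\Tr\otimes\varphi)\big(\mathbf{BB}^*(\Id+\mathbf{BB}^*)^{-1}\big).
\end{gather*}
\end{definition}

These quantities depend only on the law of $B$. They are unchanged if the rows are permuted or if $B$ is replaced by $B^*$.

Replacing the entries of the $Z_k$ by free circular elements of variance $1/N$ produces a free standard circular family in $\mathrm M_N(\mathcal C)$ which is free from $\mathrm M_N(\C)$. This is a result of Voiculescu; see \cite[Lecture 14]{NS}. Hence, for $B=\sqrt P\,H_N$,
\begin{equation}\label{Eq:Dictionary}
\MI(B)=n_RN\,I_N(P),\qquad \MIop(B)=n_RN\,I_\infty(P),\qquad D(B)=n_RN\,PI_\infty'(P).
\end{equation}

\section{Excess Mutual Information Analysis}\label{Sec:Analysis}

The main estimate uses the block structure on one side only.

\begin{theorem}\label{Thm:Rows}
Let $B$ be the $mN\times n$ matrix obtained by stacking $N$ independent copies of an arbitrary $m\times n$ Gaussian channel. Put $\kappa=\max\{\|\E BB^*\|,\|\E B^*B\|\}$. Then
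\begin{equation*}
\MI(B)-\MIop(B)\le\min\left\{\frac{2m}{\sqrt3},\ \frac{4\sqrt3}{N}\,D(B),\ \frac{\kappa m}{3N}\right\}.
\end{equation*}
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

For the operator-valued Kronecker model this reads as follows.

\begin{theorem}\label{Thm:Model}
Suppose that $R=\Id$. For all $n_R$, $n_T$, $N$, all channel correlations, all patterns $T$ and all $P>0$:
\begin{enumerate}
\item[i)] $I_N(P)-I_\infty(P)\le 2/(\sqrt3\,N)$;
\item[ii)] $I_N(P)\le I_\infty(e^{4\sqrt3/N}P)$ and $I_N(P)\le(1+4\sqrt3/N)\,I_\infty(P)$;
\item[iii)] $I_N(P)-I_\infty(P)\le P\max\{\|\E H_NH_N^*\|,\|\E H_N^*H_N\|\}/(3N^2)$.
\end{enumerate}
If instead $T=\Id$ and $R$ is arbitrary, the same holds with the right sides of i) and iii) multiplied by $n_T/n_R$.
\end{theorem}

\begin{proof}
For $1\le i\le N$, collect the $i$th row of each of the $n_R$ groups of rows of $X_NT$. This gives the matrix $(\sum_kC_k\otimes e_i^\top Z_k)T$. These $N$ matrices are independent copies of one $n_R\times n_TN$ Gaussian channel, so Theorem \ref{Thm:Rows} applies to $\sqrt P\,H_N$ with $m=n_R$. By \eqref{Eq:Dictionary} we get i), iii) and
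\[
I_N(P)\le I_\infty(P)+\frac{4\sqrt3}{N}\,PI_\infty'(P).
\]
By \eqref{Eq:Iinf}, the function $I_\infty$ is convex in $\log P$ and satisfies $PI_\infty'\le I_\infty$. This proves ii). If $T=\Id$, apply the same argument to $H_N^*$.
\end{proof}

Without any block structure the best constant can be found exactly.

\begin{theorem}\label{Thm:Euler}
Every $m\times n$ Gaussian channel satisfies
\[
\MI(B)-\MIop(B)\le(1-\gE)\min(m,n).
\]
In particular, $I_N(P)-I_\infty(P)\le(1-\gE)\min(1,n_T/n_R)$ for all $N$, $R$, $T$ and $P$.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
Let $n_R=n_T=n$ and $R=T=\Id$.

a) By \cite[Theorem 1]{DP2}, the ergodic capacity is achieved by an input covariance of the form $\Phi\otimes\Id_N$. Such an input only replaces $C_k$ by $C_k\Phi^{1/2}$. So the capacity per antenna exceeds the operator-valued capacity of \cite{DP2} by at most $2/(\sqrt3\,N)$.

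b) Subtracting $\log P$ in Theorem \ref{Thm:Model} i) and letting $P\to\infty$ gives
\begin{equation}\label{Eq:Det}
\frac1{nN}\,\E\log|\det X_N|^2\le\int\log x\,F(\dif x)+\frac2{\sqrt3\,N}.
\end{equation}
The integral is twice the logarithm of the Fuglede--Kadison determinant of $\mathbf H$, which Mai and Speicher \cite{MS} expressed through Gurvits' operator capacity.
\end{remark}

\section{Channels with Circulant Behavior}\label{Sec:Circulant}

Let $\psi$ be the digamma function. Recall that $\psi(2)=1-\gE$ and $\psi(N+1)>\log(N+\frac12)$.

\begin{theorem}\label{Thm:Lower}
For all $n_R$ and $n_T$ there is a channel correlation such that, with $R=T=\Id$ and for every $N$,
\[
\lim_{P\to\infty}\big(I_N(P)-I_\infty(P)\big)=\big(\psi(N+1)-\log N\big)\min(1,n_T/n_R).
\]
If $n_R=n_T$, one may take $H$ circulant with i.i.d.\ entries in its first row.
\end{theorem}

\begin{proof}
Let $H$ have $\min(n_R,n_T)$ independent standard entries on its diagonal and zeros elsewhere. Both mutual informations split into scalar ones, so it suffices to treat $n_R=n_T=1$. Then $F$ is the Marchenko--Pastur law, and $I_\infty(P)-\log P\to\int\log x\,F(\dif x)=-1$. By the classical formula \eqref{Eq:Goodman},
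\[
I_N(P)-\log P\longrightarrow\frac1N\sum_{j=1}^N\psi(j)-\log N=\psi(N+1)-1-\log N.
\]
Finally, the discrete Fourier transform turns a circulant matrix with i.i.d.\ Gaussian first row into a diagonal matrix with i.i.d.\ Gaussian diagonal. The common variance is absorbed in $P$.
\end{proof}

Theorems \ref{Thm:Model}, \ref{Thm:Euler} and \ref{Thm:Lower} together prove \eqref{Eq:Summary}. They also show that the constant of Theorem \ref{Thm:Euler} is optimal for every $m$ and $n$. In the same example, an inequality $I_N(P)\le I_\infty(\lambda P)$ for all $P$ forces $\lambda>1+\frac1{2N}$. So the power offset in Theorem \ref{Thm:Model} ii) has the optimal order as well.

\subsection{Example}

Two of the symmetric-like channels of \cite[Section 4]{DP} are circulant, namely
\[
\begin{pmatrix}z_1&z_2\\z_2&z_1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}z_1&z_2&z_3\\z_3&z_1&z_2\\z_2&z_3&z_1\end{pmatrix}.
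\]
At $N=1$ their excess per antenna tends to $1-\gE$ as $P\to\infty$. By Theorem \ref{Thm:Euler}, no Rayleigh channel of any size or correlation has a larger one. That correlations of this kind can be better than independent fading was observed by Oestges and Paulraj \cite{OP} and by \"Ozcelik and Oestges \cite{OO}.

\begin{remark}\label{Rem:Reverse}
For every $N$ there is a channel with $R=T=\Id$ and $I_\infty(P)-I_N(P)\to\infty$ as $P\to\infty$. Indeed, let $\varrho_N$ be the almost sure rank of $X_N$ divided by $N$, so that $I_N(P)/\log P\to\varrho_N/n_R$. Since $N+1$ does not divide $N$, a theorem of Derksen and Makam \cite[Theorem 1.14]{DM} provides matrices $C_k$ with $\varrho_{N+1}>\varrho_N$. Now use $I_\infty\ge I_{N+1}-1$, which follows from Theorem \ref{Thm:Model}.
\end{remark}

\section{Comparison With Other Estimates}\label{Sec:Comparison}

No error estimate is given in \cite{DP}. The master inequality of Haagerup and Thorbj\o rnsen \cite{HT} yields an error of order $N^{-2}$ for the resolvent of a block Gaussian matrix. Hachem et al.\ \cite{HKLNP} obtain this order for the mutual information per antenna of the classical Kronecker model. Bandeira, Boedihardjo and van Handel \cite{BBvH} compare a general Gaussian matrix with its free model in terms of the norm of its covariance. Recently, Zhuang et al.\ \cite{Zhu} bounded the error in the mutual information at fixed power, for covariances whose spectrum is bounded above and below.

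These estimates are two-sided, and their constants depend on the power or on the spectral parameter. Theorem \ref{Thm:Lower} shows that the rate $N^{-2}$ cannot hold uniformly in the power. Remark \ref{Rem:Reverse} shows that, for general correlations, a bound uniform in the power can only control the excess. Theorem \ref{Thm:Model} supplies such a bound at the best possible rate.

A customary way to bound the mutual information from above is to move the expectation inside the logarithm. This cannot give \eqref{Eq:Det}, since already for $n=1$
\[
\frac1N\log\E|\det Z_1|^2=\frac1N\log\frac{N!}{N^N}=-1+\frac{\log(2\pi N)}{2N}+O(N^{-2}).
\]

Several ingredients of our proofs are known. The path in Appendix B is a characteristic of the fixed point equation, a device used for local laws, for example in \cite{vSW}. Estimating moments of the error in that equation by integration by parts is also standard there \cite{HKR}. Lemma \ref{Lem:Div} is the complex form of the usual second moment bound for a Gaussian divergence \cite[Section 1.3]{Nua}. Appendix C uses Gurvits' operator scaling \cite{Gur}. What we add is the weighted estimate of Lemma \ref{Lem:Var} and the observation that it controls the excess by itself.

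Two questions remain open here. Is $\delta_N=\psi(N+1)-\log N$ for all $N$? Does the rate $1/N$ persist with arbitrary patterns on both sides?

\appendix

\section{Prerequisites}

\subsection{Notation}

\begin{description}
\item $\Tr$: the unnormalized trace;
\item $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$: the operator, Frobenius and trace norms;
\item $\partial_\nu$, $\bar\partial_\nu$: the Wirtinger derivatives with respect to $z_\nu$ and $\bar z_\nu$;
\item $h[x,y]$: the divided difference $(h(x)-h(y))/(x-y)$, with $h[x,x]=h'(x)$.
\end{description}

\subsection{Free probability background}

For a Gaussian channel $B$, define
\[
A=(\mathrm{id}\otimes\varphi)\big((\Id+\mathbf{BB}^*)^{-1}\big),\qquad
\tilde A=(\mathrm{id}\otimes\varphi)\big((\Id+\mathbf B^*\mathbf B)^{-1}\big).
\]
Both matrices are positive definite and at most $\Id$. The symmetrization of $\mathbf B$ is a matrix-valued semicircular element. The fixed point equation for its Cauchy transform \cite{Far,HT}, evaluated at the imaginary unit, states that
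\begin{equation}\label{Eq:Fixed}
A^{-1}=\Id+\E(B\tilde AB^*),\qquad \tilde A^{-1}=\Id+\E(B^*AB).
\end{equation}
It follows that
\begin{equation}\label{Eq:D}
D(B)=\Tr(\Id-A)=\E\Tr(AB\tilde AB^*)=\Tr(\Id-\tilde A).
\end{equation}
The next formula is known, see \cite{LGX,Zhu}. We include its short proof.

\begin{lemma}\label{Lem:Formula}
$\MIop(B)=-\log\det A-\log\det\tilde A-D(B)$.
\end{lemma}

\begin{proof}
Let $A_s,\tilde A_s$ be the matrices attached to $\sqrt s\,B$. They are smooth in $s\ge0$. By \eqref{Eq:Fixed}, they form a critical point in $(X,Y)$ of
\[
J(s,X,Y)=s\,\E\Tr(XBYB^*)+\Tr(X-\Id)-\log\det X+\Tr(Y-\Id)-\log\det Y.
\]
Hence $\frac{\dif}{\dif s}J(s,A_s,\tilde A_s)=D(\sqrt s\,B)/s=\frac{\dif}{\dif s}\MIop(\sqrt s\,B)$. Both functions vanish at $s=0$. Evaluate at $s=1$ and use \eqref{Eq:D}.
\end{proof}

\subsection{Gaussian background}

If $\Gamma$ is an $m\times\ell$ matrix with i.i.d.\ standard complex Gaussian entries and $\ell\ge m$, then \cite{Goo}
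\begin{equation}\label{Eq:Goodman}
\E\log\det\Gamma\Gamma^*=\sum_{j=0}^{m-1}\psi(\ell-j).
\end{equation}

\begin{lemma}\label{Lem:Div}
Let $v_\mu$ be smooth matrix-valued functions of the variables $(z_\nu)$, bounded together with their derivatives, and let $\xi=\sum_\mu(z_\mu v_\mu-\bar\partial_\mu v_\mu)$. Then $\E\xi=0$ and
\[
\E\|\xi\|_2^2\le\sum_\mu\E\|v_\mu\|_2^2+\sum_{\mu,\nu}\E\|\partial_\nu v_\mu\|_2^2.
\]
\end{lemma}

\begin{proof}
Use the inner product $\langle v,w\rangle=\E\Tr(vw^*)$. Integration by parts shows that the adjoint of $\partial_\mu$ is $\partial_\mu^*=z_\mu-\bar\partial_\mu$. So $\xi=\sum_\mu\partial_\mu^*v_\mu$ is orthogonal to the constants. Since $\partial_\nu\partial_\mu^*-\partial_\mu^*\partial_\nu$ equals $1$ for $\mu=\nu$ and $0$ otherwise,
\[
\langle\xi,\xi\rangle=\sum_\mu\langle v_\mu,v_\mu\rangle+\sum_{\mu,\nu}\langle\partial_\nu v_\mu,\partial_\mu v_\nu\rangle.
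\]
Apply the Cauchy--Schwarz inequality to the last sum.
\end{proof}

For a Gaussian channel $B=\sum_\nu z_\nu M_\nu$, write
\[
G=(\Id+BB^*)^{-1},\qquad\tilde G=(\Id+B^*B)^{-1},\qquad L=B^*G.
\]
Direct computation gives
\begin{gather}
BL=\Id-G,\qquad LB=\Id-\tilde G,\qquad L^*L=G(\Id-G),\qquad LL^*=\tilde G(\Id-\tilde G),\label{Eq:Alg}\\
\partial_\nu L=-LM_\nu L,\qquad\bar\partial_\nu L=\tilde GM_\nu^*G.\label{Eq:Der}
\end{gather}
The matrices $G,\tilde G,L,L^*$ are contractions, and their derivatives of all orders are polynomials in them. So these derivatives are bounded.

Let $(u_p)$ and $(w_q)$ be orthonormal eigenbases of $BB^*$ and $B^*B$, with eigenvalues $x_p$ and $y_q$. Put
\[
\pi_{pq}=\sum_\nu|u_p^*M_\nu w_q|^2\ge0.
\]

\begin{lemma}\label{Lem:Stein}
Let $s>0$ and let $h$ be a linear combination of the functions $x/(s+x)^j$ with $j\ge1$. Then
\[
\E\Tr h(BB^*)=\E\sum_{p,q}\pi_{pq}\,h[x_p,y_q].
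\]
\end{lemma}

\begin{proof}
By integration by parts and \eqref{Eq:Der},
\[
\E\Tr(BL)=\E\sum_\nu\Tr(M_\nu\tilde GM_\nu^*G)=\E\sum_{p,q}\frac{\pi_{pq}}{(1+x_p)(1+y_q)}.
\]
Applied to $B/\sqrt s$, this is the claim for $h(x)=x/(s+x)$, whose divided difference is $s/((s+x)(s+y))$. Differentiating in $s$ gives the higher powers.
\end{proof}

\section{Proof of Theorem \ref{Thm:Rows}}

The block rows of $B$ are $\sum_kz_{k,i}M_k$ for $1\le i\le N$, where each $M_k$ is $m\times n$. Thus $B=\sum_\nu z_\nu M_\nu$ with $\nu=(k,i)$, where $M_{(k,i)}$ has $M_k$ as its $i$th block row and zeros elsewhere. Set
\[
\eta(Y)=\sum_kM_kYM_k^*,\qquad\eta^*(X)=\sum_kM_k^*XM_k,\qquad g=\frac1N\sum_{i=1}^NG_{ii},
\]
where the $G_{ii}$ are the $m\times m$ diagonal blocks of $G$.

\subsection{The error in the fixed point equation}

\begin{lemma}\label{Lem:Var}
The matrix $\xi=\Id-(\Id+\eta(\tilde G))g$ has mean zero. For every deterministic positive definite $m\times m$ matrix $\alpha$,
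\[
\E\|\alpha^{1/2}\xi\alpha^{-1/2}\|_2^2\le\frac{\|\eta^*(\alpha)\|\,\|\alpha^{-1}\|}{3N^2}\,\E\Tr(\Id-G^3).
\]
\end{lemma}

\begin{proof}
Split $L$ into $n\times m$ blocks $L_1,\ldots,L_N$, and put $v_{(k,i)}=N^{-1}M_kL_i$. By \eqref{Eq:Alg} and \eqref{Eq:Der},
\[
\sum_\mu z_\mu v_\mu=\frac1N\sum_i(BL)_{ii}=\Id-g,\qquad
\sum_\mu\bar\partial_\mu v_\mu=\frac1N\sum_{k,i}M_k\tilde GM_k^*G_{ii}=\eta(\tilde G)g.
\]
So $\xi$ has the form required in Lemma \ref{Lem:Div}, and $\E\xi=0$.

Write $c=\|\eta^*(\alpha)\|\,\|\alpha^{-1}\|$. For every $n\times m$ matrix $Y$,
\[
\sum_k\|\alpha^{1/2}M_kY\alpha^{-1/2}\|_2^2=\Tr\big(\alpha^{-1}Y^*\eta^*(\alpha)Y\big)\le c\,\|Y\|_2^2.
\]
Apply Lemma \ref{Lem:Div} to the functions $\alpha^{1/2}v_\mu\alpha^{-1/2}$. Use the last inequality with $Y=L_i$ and $Y=\partial_\nu L_i$, and sum over $i$. This gives
\begin{equation}\label{Eq:VarStep}
\E\|\alpha^{1/2}\xi\alpha^{-1/2}\|_2^2\le\frac c{N^2}\,\E\Big(\|L\|_2^2+\sum_\nu\|LM_\nu L\|_2^2\Big).
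\end{equation}

Write $\hat x=x/(1+x)$. By \eqref{Eq:Alg}, $\|L\|_2^2=\Tr G(\Id-G)$ and
\[
\sum_\nu\|LM_\nu L\|_2^2=\sum_\nu\Tr(L^*L\,M_\nu\,LL^*M_\nu^*)=\sum_{p,q}\pi_{pq}\frac{\hat x_p\hat y_q}{(1+x_p)(1+y_q)}.
\]
The function $h(x)=\hat x^3=\frac x{1+x}-\frac{2x}{(1+x)^2}+\frac x{(1+x)^3}$ is allowed in Lemma \ref{Lem:Stein}, and
\[
h[x,y]=\frac{\hat x^2+\hat x\hat y+\hat y^2}{(1+x)(1+y)}\ge\frac{3\hat x\hat y}{(1+x)(1+y)}.
\]
Therefore $\E\sum_\nu\|LM_\nu L\|_2^2\le\frac13\E\Tr(\Id-G)^3$. Insert this in \eqref{Eq:VarStep} and use $3G(\Id-G)+(\Id-G)^3=\Id-G^3$.
\end{proof}

\subsection{The interpolation}

Since $\E(BYB^*)=\Id_N\otimes\eta(Y)$, equation \eqref{Eq:Fixed} shows that $A=\Id_N\otimes a$ for an $m\times m$ matrix $a$. Writing $b=\tilde A$ and $D=D(B)$, we have
\begin{equation}\label{Eq:ab}
a^{-1}=\Id+\eta(b),\qquad b^{-1}=\Id+N\eta^*(a),\qquad D=N\Tr(\Id-a)=\Tr(\Id-b).
\end{equation}
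For $0\le t\le1$, define
\[
a_t=(1-t)\Id+ta,\qquad b_t=(1-t)\Id+tb,\qquad
B_t=\sqrt t\,\big(\Id_N\otimes a_t^{-1/2}a^{1/2}\big)\,B\,b^{1/2}b_t^{-1/2}.
\]
The channel $B_t$ again has $N$ i.i.d.\ block rows. Let $\eta_t,\eta_t^*$ be its maps. From now on, $G,\tilde G,g,\xi$ refer to $B_t$. By \eqref{Eq:ab},
\begin{equation}\label{Eq:etat}
N\eta_t^*(a_t)=t(\Id-b)b_t^{-1}=b_t^{-1}-\Id.
\end{equation}
Consider the function
\[
\Delta(t)=\MI(B_t)+N\log\det a_t+\log\det b_t+tD.
\]
It is continuous on $[0,1]$ and continuously differentiable on $(0,1)$. Moreover $\Delta(0)=0$, and $\Delta(1)=\MI(B)-\MIop(B)$ by Lemma \ref{Lem:Formula}.

\begin{lemma}\label{Lem:Derivative}
Let $\mathcal V(t)=\E\|a_t^{1/2}\xi a_t^{-1/2}\|_2^2$ and $d(t)=\E\Tr(\Id-G)$. For $0<t<1$,
\begin{align}
t\Delta'(t)&\le2mN\Big(1-\big(1+\mathcal V(t)/m\big)^{-1/2}\Big)\le N\mathcal V(t),\label{Eq:Fine}\\
t\Delta'(t)&\le tD+d(t).\label{Eq:Crude}
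\end{align}
\end{lemma}

\begin{proof}
The matrices $a_t$ commute with each other and $t\dot a_t=a_t-\Id$. The same is true of $b_t$. Hence
\[
2t\dot B_t=(\Id_N\otimes a_t^{-1})B_t+B_t(b_t^{-1}-\Id).
\]
The derivative of $\log\det(\Id+B_tB_t^*)$ is $2\Re\Tr(\dot B_tB_t^*G)$. By \eqref{Eq:Alg},
\[
t\frac{\dif}{\dif t}\MI(B_t)=N\,\E\Tr\big(a_t^{-1}(\Id-g)\big)+\E\Tr\big((b_t^{-1}-\Id)(\Id-\tilde G)\big).
\]
The other three terms of $\Delta$ contribute $N\Tr(\Id-a_t^{-1})+\Tr(\Id-b_t^{-1})+N\Tr(\Id-a_t)$ to $t\Delta'(t)$. By \eqref{Eq:etat}, $\Tr((b_t^{-1}-\Id)\tilde G)=N\Tr(a_t\eta_t(\tilde G))$. Adding up, we obtain
\begin{equation}\label{Eq:UV}
t\Delta'(t)=N\big(2m-\E\Tr U-\E\Tr V\big),
\end{equation}
where
\[
U=a_t^{1/2}\big(\Id+\eta_t(\tilde G)\big)a_t^{1/2},\qquad V=a_t^{-1/2}\,g\,a_t^{-1/2}.
\]
We have $\Tr U\ge\Tr a_t$, and $\Tr V\ge\Tr g$ because $a_t\le\Id$. This proves \eqref{Eq:Crude}.

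Both $U$ and $V$ are positive definite, so $UV=\Id-a_t^{1/2}\xi a_t^{-1/2}$ has positive eigenvalues $\lambda_1,\ldots,\lambda_m$. Their square roots are the singular values of $U^{1/2}V^{1/2}$. Thus
\[
\Tr U+\Tr V\ge2\|U^{1/2}\|_2\|V^{1/2}\|_2\ge2\|U^{1/2}V^{1/2}\|_1=2\sum_j\sqrt{\lambda_j}.
\]
Let $\lambda$ be one of these eigenvalues, chosen uniformly at random. Since $\E\xi=0$, we have $\E\lambda=1$. Schur's inequality $\sum_j(\lambda_j-1)^2\le\|UV-\Id\|_2^2$ gives $\E\lambda^2\le1+\mathcal V(t)/m$. By H\"older's inequality,
\[
1=\E\lambda\le(\E\sqrt\lambda)^{2/3}(\E\lambda^2)^{1/3},
\]
so $\E\sqrt\lambda\ge(1+\mathcal V(t)/m)^{-1/2}$. With \eqref{Eq:UV}, this is the first inequality in \eqref{Eq:Fine}. The second follows from $(1+x)^{-1/2}\ge1-x/2$.
\end{proof}

\begin{lemma}\label{Lem:d}
For $0\le t\le1$ we have $d(t)\le3tD$.
\end{lemma}

\begin{proof}
For a matrix $Y$, put $\rho(Y)=\Tr(YY^*(\Id+YY^*)^{-1})$. Then $\rho(Y)=\rho(Y^*)\le\|Y\|_2^2$. If $0<X\le\Id$, then
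\begin{align*}
\rho(X^{-1/2}Y)&=\Tr\big(\Id-X(X+YY^*)^{-1}\big)\\
&\le\Tr\big(\Id-X(\Id+YY^*)^{-1}\big)\le\Tr(\Id-X)+\rho(Y).
\end{align*}
Use this on the left of $B_t$ with $X=\Id_N\otimes a_t$, and then on the right with $X=b_t$. It gives
\[
\rho(B_t)\le2tD+t\,\|A^{1/2}B\tilde A^{1/2}\|_2^2.
\]
Take expectations and use \eqref{Eq:D}.
\end{proof}

\subsection{The three bounds}

Let $\sigma=\max\{\|\Id-a\|,\|\Id-b\|\}<1$. Then $\|a_t^{-1}\|\le1/(1-t\sigma)$, and $N\|\eta_t^*(a_t)\|\le t\sigma/(1-t\sigma)$ by \eqref{Eq:etat}. Apply Lemma \ref{Lem:Var} to $B_t$ with $\alpha=a_t$. Since $\Id-G^3$ is bounded both by $\Id$ and by $3(\Id-G)$,
\begin{equation}\label{Eq:V}
\mathcal V(t)\le\frac{t\sigma}{(1-t\sigma)^2}\cdot\frac{\min\{mN,\,3d(t)\}}{3N^3}.
\end{equation}
The first factor is at most $t/(1-t)^2$.

\emph{First bound.} Put $y=\sqrt3\,N(1-t)/\sqrt t$. By \eqref{Eq:V}, $\mathcal V(t)/m\le y^{-2}$. Also
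\[
\Big|\frac{\dif y}{\dif t}\Big|=\frac{\sqrt3\,N}{t}\cdot\frac{1+t}{2\sqrt t}\ge\frac{\sqrt3\,N}{t}.
\]
Hence, by \eqref{Eq:Fine},
\[
\Delta(1)\le2mN\int_0^1\Big(1-\frac y{\sqrt{1+y^2}}\Big)\frac{\dif t}t
\le\frac{2m}{\sqrt3}\int_0^\infty\Big(1-\frac y{\sqrt{1+y^2}}\Big)\dif y=\frac{2m}{\sqrt3}.
\]

\emph{Second bound.} Lemma \ref{Lem:d} and \eqref{Eq:Crude} give $\Delta'(t)\le4D$. Lemma \ref{Lem:d}, \eqref{Eq:Fine} and \eqref{Eq:V} give $\Delta'(t)\le3D/(N^2(1-t)^2)$. Therefore
\[
\Delta(1)\le D\int_0^\infty\min\Big\{4,\frac3{N^2x^2}\Big\}\dif x=\frac{4\sqrt3}{N}\,D.
\]

\emph{Third bound.} By \eqref{Eq:Fine} and \eqref{Eq:V},
\[
\Delta(1)\le\frac m{3N}\int_0^1\frac{\sigma\,\dif t}{(1-t\sigma)^2}=\frac m{3N}\cdot\frac\sigma{1-\sigma}.
\]
Here $\sigma/(1-\sigma)=\max\{\|A^{-1}-\Id\|,\|\tilde A^{-1}-\Id\|\}$. This is at most $\kappa$ by \eqref{Eq:Fixed}, since $A\le\Id$ and $\tilde A\le\Id$. \qed

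\section{Proof of Theorem \ref{Thm:Euler}}

\subsection{Square channels at infinite power}

\begin{lemma}\label{Lem:Square}
Let $K$ be an $m\times m$ Gaussian channel and let $\alpha$ be positive definite. Then
\[
\E\log|\det K|^2\le\log\det\E(K^*\alpha K)-\log\det\alpha-\gE m.
\]
\end{lemma}

\begin{proof}
Suppose first that $\E KK^*=\E K^*K=\alpha=\Id$. Then the matrix $(\pi_{pq})$ is doubly stochastic, and the lists $(x_p)$ and $(y_q)$ coincide. Let $f(s)=m^{-1}\E\Tr(s\Id+KK^*)^{-1}$. By Lemma \ref{Lem:Stein} and the arithmetic--geometric mean inequality,
\[
1-sf(s)=\frac sm\,\E\sum_{p,q}\frac{\pi_{pq}}{(s+x_p)(s+y_q)}\le\frac sm\,\E\sum_p\frac1{(s+x_p)^2}=-sf'(s).
\]
That is, $(e^{-s}f)'\le-e^{-s}/s$. Integrating from $s$ to $\infty$ yields $f(s)\ge\int_0^\infty e^{-x}(s+x)^{-1}\dif x$. Since $\log(1+x/s)=\int_s^\infty(\frac1\tau-\frac1{\tau+x})\dif\tau$, it follows that
\[
\frac1m\,\E\log\det(s\Id+KK^*)\le\int_0^\infty e^{-x}\log(s+x)\,\dif x.
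\]
The right side tends to $-\gE$ as $s\to0$. This proves the special case.

In general, let $\Gamma$ be an independent standard Gaussian matrix and let $\varepsilon>0$. The function $\zeta\mapsto\log|\det(K+\zeta\Gamma)|$ is subharmonic, and the law of $\Gamma$ is invariant under multiplication by a phase. So replacing $K$ by $K+\varepsilon\Gamma$ does not decrease the left side of the claim, while the new right side converges to the old one as $\varepsilon\to0$. We may therefore assume that $\E(K^*\alpha K)\ge\varepsilon^2\Tr(\alpha)\Id$ for all $\alpha>0$.

The function $\log\det\E(K^*\alpha K)-\log\det\alpha$ is invariant under scaling of $\alpha$, and it now tends to $+\infty$ at the boundary of $\{\alpha>0:\Tr\alpha=1\}$. So it has a minimizer, and it suffices to prove the claim for that $\alpha$. With $\beta=(\E K^*\alpha K)^{-1}$, the first order condition reads $\E(K\beta K^*)=\alpha^{-1}$. The special case then applies to $\alpha^{1/2}K\beta^{1/2}$ and gives the claim.
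\end{proof}

\subsection{Reduction to the square case}

Let $B$ be an $m\times n$ Gaussian channel, with $A$ and $\tilde A$ as in \eqref{Eq:Fixed}. Fix $\ell\ge m$. Let $W$ be an $m\times\ell$ matrix with i.i.d.\ complex Gaussian entries of variance $1/\ell$, and let $\Pi$ be an $(\ell+n)\times m$ standard complex Gaussian matrix. Take $B$, $W$ and $\Pi$ independent, and put $Y=(W\ \ B)$.

Given $Y$, the matrix $Y\Pi$ has the law of $(YY^*)^{1/2}\Gamma$, where $\Gamma$ is $m\times m$ standard Gaussian. By \eqref{Eq:Goodman},
\begin{equation}\label{Eq:GivenY}
\E\log|\det Y\Pi|^2=\E\log\det(WW^*+BB^*)+\sum_{j=1}^m\psi(j).
\end{equation}
Given $\Pi$, the same matrix is a square Gaussian channel. By \eqref{Eq:Fixed},
\[
Q:=\E(Y^*AY)=\diag\big(\ell^{-1}\Tr(A)\,\Id_\ell,\ \tilde A^{-1}-\Id\big).
\]
Lemma \ref{Lem:Square} with $\alpha=A$, followed by Jensen's inequality in $\Pi$, gives
\begin{equation}\label{Eq:GivenPi}
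\E\log|\det Y\Pi|^2\le\log\E\det(\Pi^*Q\Pi)-\log\det A-\gE m.
\end{equation}
By the Cauchy--Binet formula, $\E\det(\Pi^*Q\Pi)$ is $m!$ times the $m$th elementary symmetric function of the eigenvalues of $Q$. Hence
\[
\E\det(\Pi^*Q\Pi)\le m!\,\det(\Id+Q)\le m!\,\frac{e^{\Tr A}}{\det\tilde A}.
\]
Combine this with \eqref{Eq:GivenY}, \eqref{Eq:GivenPi}, Lemma \ref{Lem:Formula} and $\Tr A=m-D(B)$. We obtain
\[
\E\log\det(WW^*+BB^*)\le\MIop(B)+(1-\gE)m+\varepsilon_m,\qquad
\varepsilon_m=\sum_{j=1}^m(\log j-\psi(j)).
\]

Now let $\ell\to\infty$. Then $WW^*\to\Id$ in probability, and $\E\log\det WW^*\to0$ by \eqref{Eq:Goodman}. Fatou's lemma, applied to the nonnegative variables $\log\det(WW^*+BB^*)-\log\det WW^*$, gives
\[
\MI(B)\le\MIop(B)+(1-\gE)m+\varepsilon_m.
\]
Apply this to the direct sum of $k$ independent copies of $B$, which multiplies $\MI$, $\MIop$ and $m$ by $k$. Since $\log j-\psi(j)\to0$, we have $\varepsilon_{km}/k\to0$. Dividing by $k$ and letting $k\to\infty$ proves $\MI(B)-\MIop(B)\le(1-\gE)m$. The same argument for $B^*$ gives the bound with $n$ in place of $m$. The last assertion of the theorem follows from \eqref{Eq:Dictionary}. \qed

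\end{document}
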